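# Newton's method for monotone generalized equations beyond the classical majorizing sequence

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Argyros and Hilout [2] studied the generalized Newton method for $f(u)+g(u)\ni0$, where $g$ is maximal monotone on a Hilbert space and the linearization at the starting point is strongly monotone. In terms of the normalized Lipschitz and center–Lipschitz constants $h\ge k$ of $f'$, their convergence condition reads $k\le1/2$, $h\le2(1-k)^2$. Past this bound the classical majorizing sequence breaks down.

We require the center condition only as a lower bound on the quadratic form of $f'$. With the hypotheses holding on an explicit ball, we prove quadratic convergence when $k<1/2$ and $h+4k\le5/2$ (strictly, if $k=0$). If $f$ is a gradient up to a linear term, then $h+6k\le16/5$ is also sufficient. On the real line we find the exact region of guaranteed convergence.

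**RESUMEN**

Estudiamos el método de Newton para $f(u)+g(u)\ni0$, con $g$ maximal monótono en un espacio de Hilbert y linealización inicial fuertemente monótona. Suponemos, en una bola explícita, una condición de Lipschitz y una condición centrada unilateral, con constantes normalizadas $h\ge k$. Probamos la convergencia cuadrática si $k<1/2$ y $h+4k\le5/2$ (con desigualdad estricta si $k=0$), lo que debilita la condición de [2]. Si $f$ es un gradiente salvo un término lineal, también basta $h+6k\le16/5$. En la recta real determinamos la región exacta de convergencia garantizada.

## 1 Introduction

Throughout, $H$ is a real Hilbert space, $D\subseteq H$ is open and convex, and $f\colon D\to H$ is Fréchet–differentiable. The operator $g\subseteq H\times H$ is maximal monotone with modulus $\alpha\ge0$:

$$[x_1,y_1],\,[x_2,y_2]\in g\implies(y_2-y_1,x_2-x_1)\ge\alpha\|x_2-x_1\|^2.\tag{1.1}$$

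Open and closed balls are written $U(x,t)$ and $\overline U(x,t)$. We consider the generalized equation

$$f(u)+g(u)\ni0,\tag{1.2}$$

which is a variational inequality [15] when $g$ is a subdifferential. The generalized Newton method (GNM) of Josephy [6] is

$$f(u_m)+f'(u_m)(u_{m+1}-u_m)+g(u_{m+1})\ni0,\qquad m\ge0.\tag{1.3}$$

Our standing hypotheses are that $u_0\in D$, $v_0\in g(u_0)$, and

$$(f'(x)z,z)\ge(c_0-K\|x-u_0\|)\,\|z\|^2\qquad(x\in D,\ z\in H),\tag{1.4}$$

$$\|f'(x)-f'(y)\|\le M\|x-y\|\qquad(x,y\in D),\tag{1.5}$$

$$\|f(u_0)+v_0\|\le b,\tag{1.6}$$

where $b>0$, $M>0$, $0\le K\le M$ and $c_0>-\alpha$. We set

$$\mu=c_0+\alpha,\qquad\eta=\frac b\mu,\qquad h=\frac{M\eta}\mu,\qquad k=\frac{K\eta}\mu.$$

Uko [16] extended the Kantorovich theorem to (1.2). Uko and Argyros [17], and then Argyros and Hilout [2, Theorem 2.1], worked with the conditions

$$(f'(u_0)z,z)\ge c_0\|z\|^2,\qquad\|f'(x)-f'(u_0)\|\le M_0\|x-u_0\|,\tag{1.7}$$

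where $M_0\le M$. These imply (1.4) with $K=M_0$, but $K$ may vanish when $M_0$ does not. With $K=M_0$, the criterion of [2] is $h+4k+\sqrt{h^2+8hk}\le4$, or equivalently

$$k\le\tfrac12,\qquad h\le2(1-k)^2,\tag{1.8}$$

with strict inequality if $k=0$. For $k=0$ this is the constant $2$ of Mysovskikh's theorem [9], [10].

The weakest later closed–form refinement of (1.8) known to us was given for equations in [3]. In our notation, with $\eta_1\ge\|u_1-u_0\|$, it is

$$\Big(M_0+\tfrac14\sqrt{M_0M}+\tfrac14\sqrt{M_0M+8M_0^2}\Big)\,\eta_1\le\mu.\tag{1.9}$$

This amounts to imposing (1.8) at $u_1$. Majorant functions and restricted domains are treated for (1.2) in [14] and [1].

Condition (1.8) is exactly what keeps the classical majorizing sequence defined (Lemma 2.1). To go further we estimate the distance from $u_1$ to the solution directly, using monotonicity on all three sides of the triangle formed by $u_0$, $u_1$ and the solution. Assuming that $D$ contains an explicit ball about $u_0$ of radius at most $2\eta$, we obtain the following results.

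* In every Hilbert space, (GNM) converges quadratically if $k<1/2$ and
$$h+4k\le\tfrac52\qquad(\text{strictly, if }k=0).\tag{A}$$
The bound on $h$ exceeds the one in (1.8) by $(1-4k^2)/2$. The only point of (A) excluded by $k<1/2$ is the classical critical case $h=k=1/2$, which [2] covers.
* If $f'(x)-f'(u_0)$ is self–adjoint for all $x\in D$, the same conclusion holds when
$$h+6k\le\tfrac{16}5.\tag{B}$$
* For $H=\mathbb R$, convergence is guaranteed if and only if
$$k\le\tfrac12,\qquad h^2+2hk-k^2<4h.\tag{C}$$
When $M<(3+\sqrt{10})K$, this is just the solvability condition $k\le1/2$.

Imposing (A) at $u_1$ gives a condition strictly weaker than (1.9) whenever $0<M_0<M$ (Corollary 2.1).

In dimension greater than one we show that (C) is necessary, but we do not determine the exact region. There are also criteria that ignore $M$, such as Dubin's $M_0\eta_1/\mu\le3-2\sqrt2$ for equations [5]. The general condition of Corollary 2.1, with $K=M_0$, is weaker than Dubin's for $M/M_0\le112$, but not for all ratios.

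For scalar equations it is known that Mysovskikh's constant can be enlarged [8], and we claim no novelty for (C) when $K=0$ and $g=0$. Our scalar proof adapts the principle that the absence of two–cycles forces convergence [4], [7]. Its tent–shaped extremal derivatives also occur in [13]. The local step in the proof of Theorem 2.1 is the usual convergence ball argument [11].

## 2 Semilocal convergence analysis of (GNM)

For $k\le1/2$, define

$$q=\sqrt{1-2k},\qquad r=\frac2{1+q},\qquad\bar h=\frac12+2q^2,\qquad\rho=\frac{2q}{\max\{h,\bar h\}+2k}.\tag{2.1}$$

Then $1-kr=q$, $1-kr/2=1/r$, and the inequality in (A) reads $h\le\bar h$. Since $\rho\le4q/(3+2q^2)\le2q/(1+q)$, we have $r+\rho\le2$.

In units of $\eta$, the classical majorizing sequence $\{t_m\}$ is given by

$$t_0=0,\quad d_0=1,\quad t_{m+1}=t_m+d_m,\quad s_m=1-kt_m,\quad d_{m+1}=\frac{h\,d_m^2}{2s_{m+1}},\tag{2.2}$$

for as long as the $s_m$ are positive. We begin with two lemmas on this sequence. The sufficiency in the first is known from [2], [17].

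**Lemma 2.1.** *Let $0<k\le1/2$. Then $s_m>0$ for all $m$ if and only if $h\le2(1-k)^2$.*

**Proof.** Put $\xi_m=kd_m/s_m$. Then $\xi_0=k$, $s_{m+1}=(1-\xi_m)s_m$, and

$$\frac{\xi_{m+1}}{\xi_m}=\frac{h\,\xi_m}{2k(1-\xi_m)^2}.$$

This ratio increases with $\xi_m\in(0,1)$ and equals $h/(2(1-k)^2)$ at $m=0$. If that value is at most $1$, then $\xi_m\le k$ for all $m$. Otherwise $\xi_m$ grows at least geometrically until $\xi_m\ge1$. ◇

For $h=\bar h$ and small $q>0$ the sequence therefore breaks down. Before it does, it takes one short step.

**Lemma 2.2.** *Let $0<q\le0.34$ and $h=\bar h$. Then there is $n\ge1$ such that $s_0,\dots,s_n\ge q/2$ and*

$$\frac{h\,d_n^2}{2q}<\rho.\tag{2.3}$$

**Proof.** Put $x=q^2$, $\kappa=h/k=(1+4x)/(1-x)$ and $\delta_m=kd_m$. Then

$$s_0=1,\qquad\delta_0=\frac{1-x}2,\qquad s_{m+1}=s_m-\delta_m,\qquad2s_{m+1}\delta_{m+1}=\kappa\delta_m^2,$$

and (2.3) becomes

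$$\delta_n\sqrt{\kappa(\kappa+2)}<2q.\tag{2.4}$$

*Case 1: $0.14\le q\le0.34$.* We take $n=2$. Direct computation gives

$$s_1=\frac{1+x}2,\qquad s_2=\frac{1+x+6x^2}{4(1+x)}\ge\frac14,\qquad\delta_2=\frac{(1+4x)^3(1-x)}{8(1+x)(1+x+6x^2)}\le\frac{1+10x}8.$$

The last inequality reduces to $x(1-9x+60x^2+124x^3)\ge0$, which is true. Also

$$\sqrt{3\kappa(\kappa+2)}\le2\kappa+1=\frac{3+7x}{1-x},\qquad16\sqrt3>27.7.$$

So (2.4) follows if

$$P(q)=(1+10q^2)(3+7q^2)-27.7\,q(1-q^2)<0.$$

The polynomial $P$ is convex for $q\ge0$. Since $P(0.14)<3.76-3.80$ and $P(0.34)<8.22-8.32$, it is negative on the whole interval.

*Case 2: $q\le0.14$.* Here $\kappa-1\le5.1q^2<0.1$, so $\sqrt{\kappa(\kappa+2)}<1.85$. Hence (2.4) holds as soon as $\delta_n\le1.08q$.

Let $Z_m=2s_m\delta_m-s_m^2$. Then $Z_0=-q^2$, and

$$Z_{m+1}=Z_m+(\kappa-1)\delta_m^2,\qquad s_{m+1}=\frac{s_m}2-\frac{Z_m}{2s_m},\qquad\delta_m^2=\frac{s_m^2-s_{m+1}^2}3+\frac{2Z_m}{3s_m}\,\delta_m.$$

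We claim that if $s_j>1.65q$ for all $j<m$, then $s_m>0.57q$ and $Z_m\le0.83q^2$. This is clear for $m=0$. Suppose it holds up to $m$, and that $s_m>1.65q$ as well. Then

$$s_{m+1}>\Big(0.825-\frac{0.83}{3.3}\Big)q>0.57q.$$

Moreover $Z_0<0$, and $2Z_j/(3s_j)\le0.34q$ for $1\le j\le m$. As $\sum_{j=1}^m\delta_j\le s_1\le0.51$, we get

$$\sum_{j=0}^m\delta_j^2\le\frac13+0.34\cdot0.14\cdot0.51<0.358.$$

Thus $Z_{m+1}\le(5.1\cdot0.358-1)q^2<0.83q^2$, and the claim follows.

If $s_m>1.65q$ for all $m$, then $\sum\delta_m\le1$, and any large $n$ will do. Otherwise let $n\ge1$ be the first index with $s_n\le1.65q$. Then $\sigma=s_n/q$ lies in $[0.57,1.65]$, and

$$\frac{\delta_n}q\le\frac12\Big(\sigma+\frac{0.83}\sigma\Big)\le1.08,$$

because the middle expression is convex and is below $1.08$ at both endpoints. ◇

The subproblems (1.3) are solvable by the following known result (see [2, Lemma 2.3], [16]).

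**Lemma 2.3.** *Let $A$ be a bounded linear operator on $H$ with $(Az,z)\ge c\|z\|^2$ for all $z$, where $c>-\alpha$. Then $Az+g(z)\ni y$ has exactly one solution for each $y\in H$.*

We now normalize the problem. Replace $f$ and $g$ by

$$x\mapsto\frac{f(u_0+\eta x)+\alpha\eta x+v_0}b,\qquad x\mapsto\frac{g(u_0+\eta x)-\alpha\eta x-v_0}b.$$

The new $g$ is monotone by (1.1). It is maximal, since its sum with the identity is onto by Lemma 2.3 with $A=c_0I$. Solutions and iterates correspond under $x\mapsto u_0+\eta x$. In the remaining lemmas, and in the proofs of both theorems, we may therefore assume that

$$u_0=v_0=0,\qquad\alpha=0,\qquad c_0=b=\eta=1,\qquad K=k,\qquad M=h.\tag{2.5}$$

Integrating (1.4) and (1.5) along segments gives, for $x,y\in D$,

$$(f(x)-f(y),x-y)\ge\Big(1-\frac k2(\|x\|+\|y\|)\Big)\|x-y\|^2,\tag{2.6}$$

$$\|f(y)-f(x)-f'(x)(y-x)\|\le\frac h2\|y-x\|^2.\tag{2.7}$$

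In Lemmas 2.4–2.7 we also assume that $k<1/2$ and $\overline U(0,r)\subseteq D$.

**Lemma 2.4.** *Problem (1.2) has a solution $u$ with $\|u\|\le r$. It is the only solution in $D\cap U(0,R)$, where $R=2/(1-q)$, and $R=\infty$ if $k=0$.*

**Proof.** Let $N$ be the normal cone operator of $\overline U(0,r)$. A sum of two maximal monotone operators on $H$ is maximal monotone if the domain of one meets the interior of the domain of the other [12]. This applies to $g+N$.

On the ball, $f$ is Lipschitz, and by (2.6) it is strongly monotone with modulus $q$. For small $\lambda>0$, the map

$$x\mapsto(I+\lambda(g+N))^{-1}(x-\lambda f(x))\tag{2.8}$$

is thus a contraction of the ball into itself. Its fixed point satisfies $f(u)+v+\tau u=0$ with $v\in g(u)$ and $\tau\ge0$, where $\tau=0$ unless $\|u\|=r$. If $\|u\|=r$, then $(v,u)\ge0$, and (2.6) gives $(f(u),u)\ge(1-kr/2)r^2-r=0$. So $\tau=0$ in this case too.

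If $y$ is any solution, then $(f(u)-f(y),u-y)\le0$. When $\|y\|<R$ we have $k(r+\|y\|)<2$, and (2.6) forces $y=u$. ◇

For $x\in D$ with $k\|x\|<1$, Lemma 2.3 shows that the Newton step from $x$ is uniquely defined. We denote the resulting point by $T(x)$.

**Lemma 2.5.** *For such $x$,*

$$\|T(x)-u\|\le\frac{h\|x-u\|^2}{2(1-k\|x\|)}.\tag{2.9}$$

*If $s_0,\dots,s_n>0$ and $\overline U(0,t_n)\subseteq D$, then $u_1,\dots,u_{n+1}$ are well defined, and*

$$\|u_{m+1}-u_m\|\le d_m\quad(0\le m\le n),\qquad\|u_{n+1}-u\|\le\frac{h\,d_n^2}{2q}.\tag{2.10}$$

**Proof.** Let $y\in D$ and $v\in g(y)$. Monotonicity of $g$ between $T(x)$ and $y$ gives

$$(f'(x)(T(x)-y),T(x)-y)\le-(f(x)+f'(x)(y-x)+v,\ T(x)-y).$$

By (1.4) and (2.7),

$$(1-k\|x\|)\,\|T(x)-y\|\le\|f(y)+v\|+\frac h2\|x-y\|^2.\tag{2.11}$$

The choice $y=u$, $v=-f(u)$ yields (2.9).

Put $v_{m+1}=-f(u_m)-f'(u_m)(u_{m+1}-u_m)\in g(u_{m+1})$. We show that $\|u_m\|\le t_m$ and $\|f(u_m)+v_m\|\le s_md_m$ for $m\le n$. Both hold for $m=0$. If they hold for $m$, then (2.11) with $x=y=u_m$ gives $\|u_{m+1}-u_m\|\le d_m$. For $m<n$, (2.7) then bounds the next residual by $hd_m^2/2=s_{m+1}d_{m+1}$.

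Finally, (2.6) and the monotonicity of $g$ give

$$\sqrt{s_nq}\,\|u_n-u\|\le\frac{s_n+q}2\|u_n-u\|\le\|f(u_n)+v_n\|\le s_nd_n.$$

Substitution in (2.9) proves the last estimate in (2.10). ◇

The next two lemmas contain the main new estimates. We write

$$w=-f(0),\quad A=f'(0),\quad e=u_1-u,\quad z=\frac{u_1+u}2,\quad c=\|e\|,\quad p=\|z\|.$$

The pairs $[0,0]$, $[u_1,w-Au_1]$ and $[u,-f(u)]$ belong to $g$. Comparing them two at a time, we obtain

$$(w,u_1)\ge(Au_1,u_1),\qquad(w,u)\ge(f(u)-f(0),u),\qquad(f(u)-f(0)-Au_1,e)\ge0.\tag{2.12}$$

Since $\|w\|\le1$, it follows that $\|u_1\|\le1\le r$, and so $z\in D$.

**Lemma 2.6.** *If $q\ge1/3$ and $h\le\bar h$, then $\|u_1-u\|\le4/5$.*

**Proof.** Suppose that $c>4/5$. Put

$$\tau=\frac{1-q}{1+q}\in\Big[0,\frac12\Big],\qquad p_0=\frac45+\frac56\tau.$$

Add the first two inequalities in (2.12), and use (2.6) and the parallelogram law. This gives

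$$p\ge(w,z)\ge p^2+\frac{c^2}4-\frac{kr^3}4.$$

Since $kr^3/4=\tau(1+\tau)/2$, we deduce that

$$\Big(p-\frac45\Big)\Big(p-\frac15\Big)<\frac\tau2+\frac{\tau^2}2.$$

For $p\ge p_0$ the left side is at least $\tau/2+25\tau^2/36$. Hence $p<p_0$.

Next we insert the midpoint $z$ into the third inequality in (2.12):

$$(f(z)-f(u),e)+(A(u_1-z),e)\le(f(z)-f(0)-Az,e).$$

Here $z-u=u_1-z=e/2$. By (1.4), (2.6) and (2.7),

$$\Big(1-\frac k4(p+r)\Big)c^2\le\frac h2\,p^2c.$$

Thus $c\,(3+q-kp)\le(1+4q^2)p^2$. As $c>4/5$, $p<p_0$ and $kp_0<1$, the number

$$\Delta=\frac45(3+q-kp_0)-(1+4q^2)p_0^2$$

must be negative.

On the other hand, substituting $q=(1-\tau)/(1+\tau)$ and $k=2\tau/(1+\tau)^2$ gives

$$\begin{aligned}(1+\tau)^2\Delta&=\frac45\Big(4+\frac{22}5\tau+\frac13\tau^2\Big)-(5-6\tau+5\tau^2)\Big(\frac45+\frac56\tau\Big)^2\\&=\tau\Big(\frac{52}{75}-\frac{125}{36}\tau^3\Big)+\tau^2\Big(\frac{287}{180}-\frac52\tau\Big).\end{aligned}$$

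Both terms are nonnegative for $0\le\tau\le1/2$, a contradiction. ◇

**Lemma 2.7.** *If $f'(x)-f'(0)$ is self–adjoint for all $x\in D$, then*

$$\|u_1-u\|\le\frac{hr^3}{2+hr^2}.$$

**Proof.** Let $B=\int_0^1f'(tu)\,dt$, so that $f(u)-f(0)=Bu$ and $\|A-B\|\le hr/2$. By (1.4), both $(Ay,y)$ and $(By,y)$ are at least $\|y\|^2/r$. The inequalities (2.12) become

$$(w,u_1)\ge(Au_1,u_1),\qquad(w,u)\ge(Bu,u),\qquad(Au_1-Bu,e)\le0.$$

The operators $A$ and $B$ have the same skew part, and it cancels from each of these inequalities. We may therefore replace $A$ and $B$ by their self–adjoint parts.

Let $\gamma>0$, and put

$$y_+=u_1+\gamma e=z+(\gamma+\tfrac12)e,\qquad y_-=u-\gamma e=z-(\gamma+\tfrac12)e.$$

Then

$$\begin{aligned}2p&\ge(Au_1,u_1)+(Bu,u)+2\gamma(1+\gamma)(Au_1-Bu,e)\\&=(Ay_+,y_+)+(By_-,y_-)+2\gamma^2((A-B)z,e)\\&\ge\frac2r\Big(p^2+(\gamma+\tfrac12)^2c^2\Big)-\gamma^2hr\,pc.\end{aligned}$$

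If $p=0$, this forces $c=0$. Otherwise we use $p^2+(\gamma+\frac12)^2c^2\ge(2\gamma+1)pc$ and divide by $2p$:

$$1\ge c\,\Big(\frac{2\gamma+1}r-\frac{\gamma^2hr}2\Big).$$

The choice $\gamma=2/(hr^2)$ gives the result. ◇

We can now state the main theorem, in the original variables.

**Theorem 2.1.** *Let $g$ be maximal monotone and satisfy (1.1). Let (1.4)–(1.6) hold with $k<1/2$, and suppose that $\overline U(u_0,(r+\rho)\eta)\subseteq D$. Assume one of the following:*

(A) *$h+4k\le5/2$, with strict inequality if $k=0$;*

(B) *$h+6k\le16/5$, and $f'(x)-f'(u_0)$ is self–adjoint for all $x\in D$.*

*Then (1.2) has a solution $u\in\overline U(u_0,r\eta)$, which is unique in $D\cap U(u_0,R\eta)$. The iterates of (GNM) are well defined, stay in $\overline U(u_0,(r+\rho)\eta)$, and converge to $u$. They satisfy*

$$\|u_{m+1}-u\|\le\frac{M\|u_m-u\|^2}{2(\mu-K\|u_m-u_0\|)}\qquad(m\ge0),\tag{2.13}$$

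*with denominators bounded away from zero. Moreover, there are $\nu\ge2$ and $\theta\in(0,1)$, depending only on $h$ and $k$, such that*

$$\|u_{\nu+j}-u\|\le\rho\,\eta\,\theta^{2^j}\qquad(j\ge0).\tag{2.14}$$

*If $q\ge0.34$, one can take $\nu=2$.*

**Proof.** We use the normalization (2.5). Existence and uniqueness come from Lemma 2.4. For $\|x\|\le r+\rho$, (2.1) gives

$$1-k\|x\|\ge q-k\rho=\tfrac12\max\{h,\bar h\}\,\rho>0.$$

So $T$ is defined on $\overline U(0,r+\rho)$, and there (2.9) implies

$$\|T(x)-u\|\le\|x-u\|^2/\rho.$$

This ball contains $U(u,\rho)$. It therefore suffices to find $\nu$ and $\varepsilon\in(0,\rho)$, depending only on $h$ and $k$, such that

$$u_0,\dots,u_{\nu-1}\in\overline U(0,r+\rho),\qquad\|u_\nu-u\|\le\varepsilon.$$

All the assertions then follow by induction, with $\theta=\varepsilon/\rho$.

Since $\|u_1\|\le1\le r$, estimate (2.9) always gives

$$\|u_2-u\|\le\frac h{1+q^2}\|u_1-u\|^2.\tag{2.15}$$

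*Case 1: (A) holds and $q\ge0.34$.* Here $\rho=4q/(3+2q^2)$. By Lemma 2.6 and (2.15), we may take $\nu=2$ and

$$\varepsilon=\frac{16h}{25(1+q^2)}\le\frac{8(1+4q^2)}{25(1+q^2)}.$$

To compare this with $\rho$, note that

$$25q(1+q^2)-2(1+4q^2)(3+2q^2)=(1-q)(16q^3-9q^2+19q-6).$$

The cubic is increasing and exceeds $0.04$ at $q=0.34$. So $\varepsilon<\rho$ if $q<1$. If $q=1$, then $h<5/2$, and again $\varepsilon<4/5=\rho$.

*Case 2: (A) holds and $q<0.34$.* Condition (1.5) remains true with $\bar h$ in place of $h$, and this change does not affect $\rho$. Form the sequence (2.2) with $\bar h$, and take $n$ from Lemma 2.2. Since $\bar h\le2k$ in this range,

$$1-kt_n=s_n\ge\frac q2\ge\frac{q\bar h}{\bar h+2k}=1-k(r+\rho).$$

Thus $t_n\le r+\rho$. By Lemmas 2.5 and 2.2, we may take $\nu=n+1$ and $\varepsilon=\bar hd_n^2/(2q)<\rho$.

*Case 3: (B) holds and (A) does not.* Then

$$\tfrac12+2q^2\le h\le\tfrac15+3q^2.$$

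Consequently $q>1/2$ and $\rho=2q/(h+1-q^2)$. Also

$$5(1+q)^2-6h\ge3.8+10q-13q^2>0,$$

which means that $hr^2<10/3$. Lemma 2.7 gives

$$\|u_1-u\|\le c_1:=\frac{hr^3}{2+hr^2}<\frac5{4(1+q)}.$$

In view of (2.15), take $\nu=2$ and $\varepsilon=hc_1^2/(1+q^2)$. Then $\varepsilon<\rho$ provided that

$$25h(h+1-q^2)\le32q(1+q)^2(1+q^2).$$

The left side is at most $(1+15q^2)(6+10q^2)$. The right side minus this product equals

$$(1-q)\big[q^3(54-32q)+(26q-10q^2-6)\big],$$

which is nonnegative for $1/2\le q\le1$. ◇

When (1.8) holds, the classical bounds $\|u_{m+1}-u_m\|\le d_m\eta$ are available for every $m$ as well. When a two–sided center constant is known, it pays to start the theorem at $u_1$, as in [3].

**Corollary 2.1.** *Let (1.4), (1.5) and (1.7) hold with $K<M$ and $M_0>0$. Let $\eta_1>0$ satisfy $\eta_1\ge\|u_1-u_0\|$. Suppose that*

$$\Big(K+\sqrt{M_0(M+4K)/5}\Big)\,\eta_1\le\mu\qquad(\text{strictly, if }K=0),\tag{2.16}$$

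*or that all the operators $f'(x)-f'(u_0)$ are self–adjoint and*

$$\Big(K+\sqrt{5M_0(M+6K)/32}\Big)\,\eta_1\le\mu.\tag{2.17}$$

*If $\overline U\big(u_1,M_0\eta_1^2/(\mu-K\eta_1)\big)\subseteq D$, then (GNM) is well defined and converges quadratically to a solution of (1.2).*

**Proof.** Condition (1.4) holds with center $u_1$ and with $c_0-K\eta_1$ in place of $c_0$. By (1.7), the element $v_1=-f(u_0)-f'(u_0)(u_1-u_0)$ of $g(u_1)$ satisfies $\|f(u_1)+v_1\|\le M_0\eta_1^2/2$. The data at $u_1$ are therefore

$$\mu'=\mu-K\eta_1>0,\qquad b'=M_0\eta_1^2/2.$$

For these data, (2.16) is (A) and (2.17) is (B). As $K<M$, each implies $k'<1/2$. The given ball has radius $2b'/\mu'$, so Theorem 2.1 applies. ◇

Take $K=M_0$ and $\kappa=M/M_0>1$. Then (2.16) is strictly weaker than (1.9), because

$$\frac{(\sqrt\kappa+\sqrt{\kappa+8})^2}{16}\ge\frac{\kappa+3}4>\frac{\kappa+4}5.$$

On the real line the region of convergence can be found exactly.

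**Theorem 2.2.** (i) *Let $H=\mathbb R$, let (1.4)–(1.6) and (C) hold, and let $\overline U(u_0,r\eta)\subseteq D$. Then (GNM) is well defined, stays in this interval, and converges to the unique solution of (1.2) in it. The convergence is quadratic if $k<1/2$.*

(ii) *Let $h>0$ and $0\le k\le h$ violate (C). Then in every Hilbert space $H\ne\{0\}$ there is a problem with $D=H$ and $g=0$, satisfying (1.4)–(1.6) with these values of $h$ and $k$, for which (GNM) does not converge to a solution.*

**Proof.** (i) We use (2.5). The map (2.8) is a continuous self–map of $[-r,r]$, so the argument of Lemma 2.4 gives a solution $u$ there even when $q=0$. It is unique in this interval, since $f$ is strictly increasing on it. If $u=0$, all iterates vanish. Otherwise we may assume $u>0$, by reflection.

Let $J=\{x\in[0,r]:kx<1\}$. For $x\in J$, put $\ell_x(t)=f(x)+f'(x)(t-x)$. This function is increasing, and $-\ell_x(T(x))\in g(T(x))$. We establish three facts.

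(a) *For $x\in J$, we have $T(x)>x$ if $x<u$, and $T(x)<x$ if $x>u$.*

Indeed, $T(x)\le x<u$ would give $-\ell_x(T(x))\ge-f(x)>-f(u)$, contrary to the monotonicity of $g$. The other case is symmetric.

(b) *If $0\le x<u$, then $T(x)\in J$ and $T(x)-x\le1-kx$.*

Since $T(x)>0$ and $0\in g(0)$, we have $\ell_x(T(x))\le0$. By (1.4), $-f(x)\le\varphi(x):=1-x+kx^2/2$. Hence $T(x)-x\le\varphi(x)/(1-kx)$. Both assertions now follow from the identities

$$\varphi(x)=(1-kx)(r-x)-\frac k2(r-x)^2=(1-kx)^2-(1-2k)\,x\Big(1-\frac{kx}2\Big).$$

(c) *There are no $x<y$ in $J$ with $x<u$, $T(x)\ge y$ and $T(y)\le x$.*

Suppose there are, and put $d=y-x$. By (b), $d\le1-kx$. Monotonicity of $g$ gives

$$\ell_x(y)\le\ell_x(T(x))\le\ell_y(T(y))\le\ell_y(x),$$

that is, $(f'(x)+f'(y))\,d\le\int_x^yf'$. Split the integral at $x+\lambda d$, where $\lambda=(h-k)/(2h)$. By (1.5),

$$\int_x^yf'\le\lambda d\,f'(x)+(1-\lambda)d\,f'(y)+\frac{hd^2}2\big(\lambda^2+(1-\lambda)^2\big).\tag{2.18}$$

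Together with (1.4), this yields

$$1-kx-\lambda kd\le(1-\lambda)f'(x)+\lambda f'(y)\le\frac{h^2+k^2}{4h}\,d.$$

Therefore $1-kx\le d\,(h^2+2hk-k^2)/(4h)<d$, a contradiction.

If some iterate equals $u$, so do all later ones. Assume that none does. We show by induction that the iterates lie in $J$, that those below $u$ increase, and that those above $u$ decrease.

* Let $u_m<u$. Then $u_m<u_{m+1}\in J$ by (a) and (b). If there is an earlier iterate above $u$, let $y$ be the last one. Then $T(y)\le u_m$, so (c) gives $u_{m+1}<y$.
* Let $u_m>u$. Then $u_{m+1}<u_m$ by (a). Let $x$ be the last earlier iterate below $u$. Then $T(x)\ge u_m$, so (c) gives $u_{m+1}>x\ge0$.

If the iterates are eventually on one side of $u$, they converge. The graph of $g$ is closed, so the limit solves (1.2) and equals $u$.

Otherwise the lower and upper iterates have limits $x\le u\le y$ in $J$. Passing to the limit in (1.3) along the steps that cross $u$, we get $T(x)=y$ and $T(y)=x$. By (c), $x=u$, and then $y=T(u)=u$.

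When $q>0$, (2.9) gives $|u_{m+1}-u|\le h|u_m-u|^2/(2q)$.

(ii) First let $H=\mathbb R$ and $u_0=0$. If $k>1/2$, then $f(x)=-1+x-kx^2/2$ satisfies the hypotheses and has no zero.

If $k\le1/2$, then $d=4h/(h^2+2hk-k^2)\le1$. Set $f(0)=-d$, and let $f'$ be the continuous function which equals $1$ for $x\le0$, has slope $h$ on $[0,\lambda d]$, has slope $-h$ on $[\lambda d,d]$, and is constant afterwards. Then $f'(d)=1-kd>0$, and (1.4)–(1.6) hold. Inequality (2.18) is an equality on $[0,d]$, and it gives $f(d)=d\,f'(d)$. So the iterates are $0,d,0,d,\dots$

In a general space $H=\mathbb R\oplus H_1$, use the map $(x,y)\mapsto(f(x),y)$. ◇

We also obtain an exact scalar result under the hypotheses of [2].

**Corollary 2.2.** *Let $H=\mathbb R$, and let (1.5)–(1.7) hold with $M_0>0$. Put $K=M_0$ and $\kappa=M/M_0$. If*

$$k\le\tfrac12,\qquad(\kappa^2+2\kappa-1)\,k^2<8\kappa(1-k)^2,\tag{2.19}$$

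*and $\overline U(u_0,r\eta)\subseteq D$, then (GNM) converges to a solution of (1.2). For $\kappa\le12$, condition (2.19) is also necessary for convergence on all problems with these constants. For $\kappa<3+\sqrt{10}$, it reduces to $k\le1/2$.*

**Proof.** Restart at $u_1$ as in Corollary 2.1, with $\eta_1=\eta$. The new constants are $k'=k^2/(2(1-k)^2)$ and $h'=\kappa k'$, and the required interval about $u_1$ has radius $(r-1)\eta$. For these constants (C) reads

$$k'\le\tfrac12,\qquad k'<\beta:=\frac{4\kappa}{\kappa^2+2\kappa-1}.$$

This follows from (2.19), so Theorem 2.2 applies. Also, $\beta>1/2$ exactly when $\kappa<3+\sqrt{10}$.

If $k>1/2$, the quadratic in Theorem 2.2(ii) satisfies (1.7) and has no zero. Now let $k\le1/2$ and $k'\ge\beta$, so that $6<\kappa\le12$. Choose units with $\mu=M_0=1$ and $b=k$, and take $u_0=0$, $g=0$. Define $a\in(0,k]$ and $d$ by

$$a^2=2\beta(1-a)^2,\qquad d=\beta(1-a)=a\sqrt{\beta/2}.$$

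Let $f(x)=-a+x-x^2/2$ for $x\le a$. Continue $f'$ with slope $\kappa$ on $[a,a+\lambda d]$, where $\lambda=(\kappa-1)/(2\kappa)$, then with slope $-\kappa$ up to $a+d$, and then as a constant. As in Theorem 2.2(ii), the iterates are $0,a,a+d,a,a+d,\dots$

It remains to check that $|f'(x)-1|\le|x|$. The lower bound on $f'$ is clear. The upper bound needs checking only at $x=a+\lambda d$, where it reads $(\kappa-1)^2d\le4\kappa a$, or

$$(\kappa-1)^4\le8\kappa(\kappa^2+2\kappa-1).$$

For $6<\kappa\le12$ the left side is at most $11(\kappa-1)^3$, and

$$11(\kappa-1)^3-8\kappa(\kappa^2+2\kappa-1)=3\kappa^3-49\kappa^2+41\kappa-11\le\kappa(41-13\kappa)<0.\qquad◇$$

The table gives the rounded bounds on $M_0\eta/\mu$ under (1.7), with $K=M_0$ and $\eta_1=\eta$. No criterion in these constants can exceed the last column, in any dimension.

| $M/M_0$ | (1.8), from [2] | (1.9), from [3] | (2.16) | (2.17), self–adjoint case | (2.19), exact on $\mathbb R$ |
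|---|---|---|---|---|---|
| 2 | 0.382 | 0.466 | 0.477 | 0.472 | 0.5 |
| 4 | 0.268 | 0.423 | 0.442 | 0.444 | 0.5 |
| 6 | 0.209 | 0.392 | 0.414 | 0.422 | 0.5 |
| 12 | 0.127 | 0.335 | 0.359 | 0.374 | 0.431 |

The gain can be much larger when $K<M_0$, as the following complementarity problem shows.

**Example 1.** Let $H=D=\mathbb R^2$, let $g$ be the normal cone operator of $[0,\infty)^2$, and let

$$f(x)=(2x_1-\sin x_1+x_2-3,\ \ 2x_2-\sin x_2-x_1+1).$$

Take $u_0=0$ and $v_0=(0,-1)$. Then $f'(x)-f'(0)=\operatorname{diag}(1-\cos x_1,\,1-\cos x_2)$, and

$$\alpha=0,\qquad c_0=1,\qquad K=0,\qquad M=1,\qquad b=3,\qquad u_1=(2,1).$$

Every constant in (1.7) satisfies $M_0\ge2/\pi$, so $M_0\|u_1-u_0\|>1.4$. Hence the conditions of [2], [3] and [5] all fail. Mysovskikh's bound fails as well, since both $h=3$ and $M\|u_1-u_0\|/\mu=\sqrt5$ exceed $2$.

Condition (B) holds, however. Lemma 2.7 gives $\|u_1-u\|\le1.8$, and (2.13) then yields the a priori estimate

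$$\|u_m-u\|\le2\,(0.9)^{2^{m-1}}\qquad(m\ge1).$$
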